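# The Regularized Tyler Estimator Below Its Existence Threshold and the Design of the ANMF Detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ secondary data in dimension $N>n$, the regularized Tyler estimator (RTE) exists only when its regularization parameter $\rho$ exceeds $1-n/N$. The adaptive normalized matched filter (ANMF) is therefore tuned over this range. This article asks what lies below it. We show that, for any linearly independent data, the RTE has a unique continuation across the threshold. The continuation is an indefinite matrix and is computed by concave maximization.

When $N$ and $n$ grow together, it behaves as a negatively loaded sample covariance matrix down to a second threshold, which equals $1-\sqrt{n/N}$ for white clutter. There a phase transition occurs: the loading freezes and the output signal-to-interference-plus-noise ratio (SINR) vanishes. We derive a design of $\rho$ that maximizes the asymptotic SINR over the enlarged range at a constant false alarm rate. Its gain over the best design above the threshold is unbounded for every ratio $N/n>1$. In low-rank clutter, its SINR can exceed that of every positive semidefinite, unitarily equivariant estimator by a factor of order $N/n$.

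## I. Introduction

Adaptive radar detectors often have to estimate the clutter covariance from few, heavy-tailed observations. The RTE addresses both difficulties by adding diagonal loading to Tyler's estimator [2]. For $n<N$ and data in general position, its defining equation has a positive definite solution exactly when $\rho>1-n/N$ [3]–[5]. The trace-normalized variant of [6] accepts every $\rho\in(0,1]$, but it is also asymptotically equivalent to a positively loaded sample covariance matrix [7]. Recent work on well-posedness [9] likewise concerns positive definite estimators.

Building on [7], [8], Kammoun, Couillet, Pascal and Alouini [1] derived the asymptotic detection probability of the ANMF-RTE and maximized it over $\rho>1-n/N$. A similar design for the loaded adaptive matched filter with $N<n$ appears in [10]. Nonlinear shrinkage is shown in [11] to be optimal among shrinkage estimators when the steering vector is uniformly random.

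For a fixed steering vector, however, the criterion of [1] can still be improving when $\rho$ comes down to $1-n/N$. Its formula has no singularity there, although the estimator ceases to exist. It is natural to ask whether some estimator realizes the rest of the curve, how far it does so, and what is gained.

We answer these three questions. We first continue the RTE across the threshold for every finite sample. We then locate a second threshold, determine the SINR on both sides of it, and extend the design of [1]. Finally, we show that the resulting gain can be out of reach of all equivariant positive semidefinite estimators, including nonlinear shrinkage.

The closest phenomenon we know of is the benefit of negative ridge penalties in overparameterized regression [13]–[16]. More general spectral filters are studied in [17], [18]. Those estimators are explicit functions of a sample covariance matrix. The RTE instead has $n$ implicit weights, whose existence, uniqueness and phase transition are the subject of this work. Two proof devices are borrowed: solving for Tyler weights by perturbation of constant weights [19], and building test matrices with almost constant diagonal from extreme eigenvectors [20].

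Section II states the problem, and Section III constructs the continuation. Section IV gives the design, Sections V and VI quantify its gain, and the appendices contain the proofs.

*Notations:* $(\cdot)^*$ is the conjugate transpose. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_q$ the $\ell^q$ norm or its operator norm. We write $\xi_+=\max(\xi,0)$.

## II. Problem Statement

Given a unit-norm steering vector $u\in\mathbb C^N$, we test
$$H_0:\ y=x\qquad\text{against}\qquad H_1:\ y=au+x,$$
where $a>0$ is fixed. This is the low-SNR scaling of [1]. From signal-free data $x_1,\dots,x_n$, the RTE is defined by
$$\hat C=(1-\rho)\frac Nn\sum_{i=1}^n\frac{x_ix_i^*}{x_i^*\hat C^{-1}x_i}+\rho I_N. \tag{1}$$
With $W=\rho\hat C^{-1}$, the ANMF statistic and the output SINR are
$$T_N(\rho)=\frac{|y^*Wu|}{\sqrt{|y^*Wy|\,|u^*Wu|}},\qquad \mathrm{SINR}(W)=\frac{(u^*Wu)^2}{u^*WC_NWu},$$
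where $C_N$ is the scatter matrix of the clutter. The absolute values in the denominator of $T_N$ matter only when $W$ is indefinite.

The asymptotic results use the following model.

**Assumption A-1.**
- $N,n\to\infty$ with $c_N=N/n\to c\in(1,\infty)$.
- $x_i=\sqrt{\tau_i}\,z_i$ and $x=\sqrt\tau\,z$, where $z,z_1,\dots,z_n$ are independent $\mathcal{CN}(0,C_N)$ vectors.
- The textures are positive and independent of these vectors. Moreover, $\tau$ has a fixed law and is independent of the $\tau_i$.
- The eigenvalues of $C_N$ lie in a fixed interval $[t_-,t_+]\subset(0,\infty)$, and $\frac1N\operatorname{tr}C_N=1$.
- The empirical spectral measure of $C_N$ converges to $\nu$. The spectral measure of $C_N$ at the vector $u$ converges to $\mu$.

The estimator will not depend on the norms of the $x_i$, so Section IV applies equally to elliptically distributed secondary data.

## III. Continuation of the RTE Below the Threshold

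Let
$$X=n^{-1/2}[x_1,\dots,x_n],\qquad K=X^*X,\qquad \delta_N=1-c_N(1-\rho).$$
The sign of $\delta_N$ is that of $\rho-(1-n/N)$. We replace (1) by the following system for $D=\operatorname{diag}(d_1,\dots,d_n)$:
$$d_i\,\big[(K+\delta_ND)^{-1}\big]_{ii}=1,\qquad d_i>0,\qquad K+\delta_ND\succ0. \tag{2}$$

**Theorem 1 (Existence and uniqueness).** *Let $x_1,\dots,x_n$ be linearly independent, with $n<N$.*

1. *For every $\rho\in[0,1)$, system (2) has a unique solution, which is real-analytic in $\rho$. For $\rho<1-n/N$, it maximizes the strictly concave function*
$$L(d)=\log\det(K+\delta_ND)-\delta_N\sum_i\log d_i .$$
2. *Define*
$$G=(K+\delta_ND)^{-1},\qquad W(\rho)=I_N-XGX^*. \tag{3}$$
*For $\rho\notin\{0,1-n/N\}$, the matrix $\hat C=\rho W(\rho)^{-1}$ solves (1). It is the only Hermitian solution that is positive or negative definite on the span of the data. Above the threshold it is the usual RTE, and below it has exactly $n$ negative eigenvalues.*

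*Proof:* See Appendix A. ∎

At the threshold, $W$ is the projector $\Pi$ onto the orthogonal complement of the data, that is, the Hung–Turner filter [21]. Thus $n$ eigenvalues of $\hat C$ pass through infinity while the filter varies analytically. From now on $W$ is defined by (3).

Below the threshold, $-L$ is a positive multiple of a self-concordant function. The damped Newton method therefore converges from any feasible point [22], at a cost of $O(n^3)$ per step. Note also that multiplying $x_i$ by $\sqrt{\tau_i}$ multiplies $d_i$ by $\tau_i$ and leaves $W$ unchanged. The continuation thus keeps the texture invariance of the RTE.

## IV. Optimal Design of the ANMF-RTE Over the Enlarged Range

### A. Background

For $\rho\in[0,1)$, let $s(\rho)\ge0$ be the solution of
$$\int\frac t{t+s}\,\nu(dt)=1-\rho .$$
It increases from $0$ to $\infty$. Define
$$\lambda(s)=s\Big(1-c\int\frac{t\,\nu(dt)}{t+s}\Big),\qquad v(s)=\lambda'(s)=1-c\int\frac{t^2\,\nu(dt)}{(t+s)^2},$$
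$$\alpha_1(s)=\int\frac{\mu(dt)}{t+s},\qquad \alpha_2(s)=\int\frac{t\,\mu(dt)}{(t+s)^2},\qquad B(s)=\frac{\alpha_1(s)^2}{\alpha_2(s)}.$$
Let $\rho_0=1-1/c$ and $s_0=s(\rho_0)$, so that $\lambda(s_0)=0$.

The function $v$ increases from $1-c$ to $1$. Denote its zero by $s_c$, define $\rho_c$ by $s(\rho_c)=s_c$, and put $\ell=-\lambda(s_c)>0$. The Cauchy–Schwarz inequality and the convexity of $\lambda$ give
$$1-c^{-1/2}\le\rho_c<\rho_0,$$
with equality on the left for white clutter.

Let $Z=n^{-1/2}[z_1,\dots,z_n]$ and
$$W_0(\lambda)=I_N-Z(Z^*Z+\lambda I_n)^{-1}Z^*.$$
For $\lambda\neq0$ this is $\lambda(ZZ^*+\lambda I_N)^{-1}$, the loaded filter built from the texture-free data. The next lemma collects known facts about it.

**Lemma 2.** *Under A-1, the following hold almost surely.*

1. *$\|Z\|$ is bounded, and the empirical spectral measure of $Z^*Z$ converges to a law $F$. Moreover, $\lambda_{\min}(Z^*Z)\to\ell=\min\operatorname{supp}F$, and*
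$$\int\frac{F(d\xi)}{\xi+\lambda(s)}=\frac1s\qquad(s>s_c).$$
2. *Locally uniformly in $s>s_c$, with $\lambda=\lambda(s)$,*
$$u^*W_0u\to s\alpha_1,\qquad \tfrac1N\operatorname{tr}C_NW_0\to s\int\frac{t\,\nu(dt)}{t+s},$$
$$u^*W_0C_NW_0u\to \frac{s^2\alpha_2}{v},\qquad \|(Z^*Z+\lambda I_n)^{-1}Z^*u\|^2\to\frac{\alpha_2}{v}.$$

*Proof:* Part 1 follows from [23]–[25]. For $\lambda>0$, the first three limits of part 2 are the standard equivalents for the loaded filter [8], [12], [26]. By part 1, their left sides are eventually analytic and uniformly bounded on each compact subset of $\{\Re\lambda>-\ell\}$. Also, $s\mapsto\lambda(s)$ is an analytic diffeomorphism of $(s_c,\infty)$ onto $(-\ell,\infty)$. Vitali's theorem therefore extends these limits, together with their derivatives. The fourth limit is the derivative of the first with respect to $\lambda$. ∎

### B. Asymptotic behaviour of the continued estimator

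**Theorem 3 (Phase transition).** *Under A-1, the following hold almost surely.*

1. *Uniformly on compact subsets of $(\rho_c,1)$,*
$$\max_i\Big|\frac{d_i}{\tau_i}-s(\rho)\Big|\to0,\qquad \big\|W(\rho)-W_0\big(\lambda(s(\rho))\big)\big\|\to0 .$$
2. *Uniformly on $[0,\rho_c]$,*
$$\frac1n\sum_i\Big(\frac{\delta_Nd_i}{\tau_i}+\ell\Big)^2\to0 .$$

*Proof:* See Appendix B. ∎

The quantity $\delta_Nd_i/\tau_i$ is the loading applied to the $i$-th texture-free sample. It becomes negative at $\rho_0$, reaches $-\ell$ at $\rho_c$, and then stays there for all but a vanishing fraction of the samples.

Below $\rho_c$, a further decrease of $\rho$ is absorbed by a few eigenvalues. For unit textures, Appendix B gives $\frac1n\operatorname{tr}G\to c(\rho_0-\rho)/\ell$. By part 2 and the Hoffman–Wielandt inequality, the limiting spectral law of $G$ has mean only $1/s_c=c(\rho_0-\rho_c)/\ell$. Hence $o(n)$ eigenvalues carry a fraction $(\rho_c-\rho)/(\rho_0-\rho)$ of the trace.

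To describe the effect on detection, put, with $s=s(\rho)$,
$$f(\rho)=v(s)_+\,B(s),\qquad \sigma^2(\rho)=\frac{\alpha_2(s)}{2(1-\rho)\,\alpha_1(s)\,v(s)},$$
where $\sigma^2$ is defined for $\rho>\rho_c$. For $\rho>\rho_0$, these are the limits of the design criterion and the variance in [1]. Fix $\kappa\in(0,1/c)$ and let $\mathcal R_\kappa=[0,1-\kappa]$.

**Theorem 4 (SINR, false alarm and detection probabilities).** *Under A-1, almost surely,*
$$\sup_{\rho\in\mathcal R_\kappa}\big|\mathrm{SINR}(W(\rho))-f(\rho)\big|\to0 .$$
*In particular, the limiting SINR is positive if and only if $\rho>\rho_c$. Moreover, for $r>0$ and uniformly on compact subsets of $(\rho_c,1)$,*
$$\mathbb P\big[\sqrt N\,T_N(\rho)>r\mid X,H_0\big]\to e^{-r^2/(2\sigma^2(\rho))},$$
$$\mathbb P\big[\sqrt N\,T_N(\rho)>r\mid X,H_1\big]\to \mathbb E\,Q_1\!\Big(a\sqrt{2f(\rho)/\tau},\ \frac r{\sigma(\rho)}\Big),$$
*where $Q_1$ is the Marcum function and the expectation is over $\tau$.*

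*Proof:* See Appendix C. ∎

### C. Optimal design

The estimates of $f$ and $\sigma^2$ given in [1] take indeterminate forms at the threshold. We use expressions that are regular there. Let $g=GX^*u$ and
$$\hat s=\frac{c_N}n\sum_i\frac{d_i}{K_{ii}},\qquad \hat f(\rho)=\frac{(u^*Wu)^2}{\hat s\;g^*Dg},\qquad \hat\sigma^2(\rho)=\frac{g^*Dg}{2(1-\rho)\,|u^*Wu|}.$$
None of these depends on the textures. Since $u^*(W-W^2)u=\delta_N\,g^*Dg$, the estimate $\hat\sigma^2$ coincides with that of [1], [8] above the threshold.

**Proposition 5.** *Under A-1, almost surely, $\hat f\to f$ uniformly on $\mathcal R_\kappa$, and $\hat\sigma^2\to\sigma^2$ uniformly on compact subsets of $(\rho_c,1)$.*

*Proof:* See Appendix C. ∎

Because $\hat f$ is consistent on both sides of $\rho_c$, the detector does not need to know $\rho_c$. For a prescribed false alarm probability $\eta$, the design is as follows:

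- Choose $\hat\rho\in\arg\max_{\mathcal R_\kappa}\hat f$.
- Decide $H_1$ when $\sqrt N\,T_N(\hat\rho)>\hat\sigma(\hat\rho)\sqrt{-2\log\eta}$.

**Corollary 6.** *Let $f^\star=\max_{\mathcal R_\kappa}f$. Under A-1, the false alarm probability of this detector tends to $\eta$, and its detection probability tends to*
$$\mathbb E\,Q_1\big(a\sqrt{2f^\star/\tau},\sqrt{-2\log\eta}\big).$$

*Proof:* See Appendix C. ∎

The function $f$ extends continuously to $\rho=1$, so the loss from excluding $(1-\kappa,1]$ vanishes with $\kappa$.

## V. Gain Over Positive Definite Estimators

At the threshold the explicit loading is zero, but the shortage of samples acts as a loading of $C_N$ by $s_0$. The continuation can help only when this implicit loading is large compared with the noise floor.

**Proposition 7.** *The function $B$ is nonincreasing. If $s_0\le3t_-$, then $f$ is nondecreasing on $[0,\rho_0]$ for every steering vector. The constant $3$ cannot be increased.*

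*Proof:* See Appendix D. ∎

We now consider low-rank clutter in white noise:
$$C_N=\gamma P_1+P_2,\qquad u=\sqrt{1-\varepsilon}\,u_1+\sqrt\varepsilon\,u_2 . \tag{4}$$
Here $P_1$ is an orthogonal projector of rank $k$ with $k/n\to\beta\in(0,1)$, and $P_2=I_N-P_1$. Each $u_j$ is a unit vector in the range of $P_j$, and $\gamma>1$ and $\varepsilon\in(0,1)$ are fixed. We drop the trace normalization, which does not affect ratios of SINRs.

Call $M=M(x_1,\dots,x_n)$ a *positive equivariant estimator* of $C_N^{-1}$ if it is a measurable, nonzero, positive semidefinite matrix satisfying
$$M(Ux_1,\dots,Ux_n)=UMU^*\quad\text{for every unitary }U.$$
This class contains diagonal loading, regularized M-estimators with identity target, eigen-cancellers and nonlinear shrinkage, under any invariant tuning rule that does not use $u$. At fixed $\rho$, the matrix $W(\rho)$ meets all the requirements except positivity.

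**Theorem 8 (Gain).** *Consider A-1 with the model (4).*

1. *Every sequence of positive equivariant estimators satisfies*
$$\mathrm{SINR}(M)\le B(s_0)+o_{\mathbb P}(1).$$
*Also, $f(\rho)\le B(s_0)$ for every $\rho\ge\rho_0$.*
2. *For all $c>1$ and $\beta\in(0,1)$, there exist $\gamma$ and $\varepsilon$ such that*
$$\sup_\rho f(\rho)>\frac{c-\beta}{16}\,B(s_0).$$
3. *For every fixed $c>1$, the ratio $\sup_\rho f(\rho)\big/\sup_{\rho\ge\rho_0}f(\rho)$ is unbounded over $(\beta,\gamma,\varepsilon)$.*

*Proof:* See Appendix E. ∎

Parts 1 and 2 show that, for large $c$, an equivariant estimator must be indefinite to obtain this gain. This is compatible with [11], where the steering vector is uniformly random. In our examples it lies close to the clutter subspace.

## VI. Numerical Results

Take $\varepsilon=\theta/\gamma$ in (4), and put
$$w=1+s,\qquad c'=\frac{c-\beta}{1-\beta}=\lim\frac{N-k}{n-k}.$$
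As $\gamma\to\infty$, direct substitution gives $1+s_0\to c'$ and
$$\gamma B(s)\to\frac{(w+\theta)^2}{w^2+\theta},\qquad v(s)\to(1-\beta)\Big(1-\frac{c'}{w^2}\Big). \tag{5}$$
These limits hold locally uniformly in $s$, together with their derivatives. The non-adaptive filter $W=I_N$ has $\gamma\,\mathrm{SINR}\to1$.

Table I evaluates (5) for $n=2k$ and $\theta=3c'$. The continued RTE is taken at $w=\sqrt{3c'}$, without further optimization. The entries are values of the limiting formulas, not Monte Carlo estimates.

**Table I.** Limiting SINR relative to the non-adaptive filter.

| $N/n$ | $\rho_0$ | $\rho_c$ | $\rho$ used | Best with $\rho\ge\rho_0$ | Bound $B(s_0)$ | Continued RTE |
|---|---|---|---|---|---|---|
| 4 | 0.750 | 0.544 | 0.684 | 6.8 dB | 10.5 dB | 7.2 dB |
| 8 | 0.875 | 0.695 | 0.798 | 7.9 dB | 11.2 dB | 10.0 dB |
| 16 | 0.938 | 0.795 | 0.868 | 8.5 dB | 11.6 dB | 12.8 dB |
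| 64 | 0.984 | 0.904 | 0.941 | 8.9 dB | 11.9 dB | 18.5 dB |

The gain is small at $N=4n$. At $N=16n$ it exceeds 4 dB, and the continued RTE is already above the bound for positive equivariant estimators.

## VII. Conclusion

The RTE has a unique indefinite continuation below $\rho=1-n/N$. It keeps the texture invariance and the asymptotic false alarm control of the usual estimator down to a second threshold $\rho_c$, where its output SINR vanishes. The interval between the two thresholds can contain settings that no positive equivariant estimator matches.

We do not claim optimality among all detectors, since more general filters may use the steering vector freely. The law of the statistic for $\rho\le\rho_c$, and the number of eigenvalues that diverge there, remain open.

## Appendix A: Proof of Theorem 1

Write $\delta=\delta_N<1$.

*Existence and uniqueness.* If $\delta=0$, the only solution is $d_i=1/[K^{-1}]_{ii}$. Otherwise, the solutions of (2) are the critical points of $L$ on the set $\{d>0:\ K+\delta D\succ0\}$.

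For $\delta<0$, this set is nonempty, convex and bounded. The function $L$ is strictly concave and tends to $-\infty$ at its boundary. It therefore has exactly one critical point.

For $0<\delta<1$, put $d_i=e^{\theta_i}$ and expand in principal minors:
$$\det(K+\delta D)=\sum_{S\subset\{1,\dots,n\}}\delta^{|S|}\det(K_{S^c})\,e^{\sum_{i\in S}\theta_i}.$$
All coefficients are positive, so $L$ is strictly convex in $\theta$. Keeping only the term $S=\{i:\theta_i>0\}$ gives
$$L\ge\text{const}+\sum_i\big((\theta_i)_+-\delta\theta_i\big).$$
Thus $L$ is coercive and again has exactly one critical point.

*Analyticity.* At a solution, $\Gamma=D^{1/2}GD^{1/2}$ is positive definite with unit diagonal. The Jacobian of $(d_iG_{ii})_i$ with respect to $(\log d_j)_j$ is
$$I_n-\delta\,\big(|\Gamma_{ij}|^2\big)_{ij}.$$
For $\delta\le0$, it is positive definite by the Schur product theorem. For $\delta>0$, we have $\delta\Gamma\prec I_n$, hence $\delta\sum_j|\Gamma_{ij}|^2<\Gamma_{ii}=1$, and the Jacobian is strictly diagonally dominant. The analytic implicit function theorem and uniqueness now give part 1.

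*Relation with (1).* Let $\hat C$ be a Hermitian solution of (1), and let $W=\rho\hat C^{-1}$. Let $\Psi$ be the diagonal matrix with entries $\psi_i=[X^*WX]_{ii}/(1-\delta)\ne0$. Then (1) reads $W^{-1}=I_N+X\Psi^{-1}X^*$. It follows that $K+\Psi$ is invertible and that
$$W=I_N-X(K+\Psi)^{-1}X^*,$$
$$X^*WX=\Psi-\Psi(K+\Psi)^{-1}\Psi=(K^{-1}+\Psi^{-1})^{-1}. \tag{6}$$
Taking diagonals in (6), the definition of $\psi_i$ becomes
$$\psi_i\,[(K+\Psi)^{-1}]_{ii}=\delta. \tag{7}$$
Conversely, any invertible real diagonal $\Psi$ satisfying (7) yields a solution of (1).

The span of the data is invariant under $\hat C$, and $\hat C=\rho I$ on its orthogonal complement. Moreover, $\hat C$ is definite on the span if and only if $X^*WX$ is definite. If $X^*WX\succ0$, then $\Psi\succ0$. If $X^*WX\prec0$, then $\Psi\prec0$, and (6) gives $K^{-1}\prec-\Psi^{-1}$. In both cases $K+\Psi\succ0$, so (7) shows that $\Psi=\delta D$ with $D$ the solution of (2).

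Finally, for $\Psi=\delta D$ with $\delta\ne0$, (6) shows that $X^*WX$ is definite with the sign of $\delta$. This proves part 2. ∎

## Appendix B: Proof of Theorem 3

By scale invariance, we take $\tau_i=1$, so that $X=Z$, here and in Appendix C. Put $b=X^*u$.

**Lemma 9.** *Almost surely, the following hold simultaneously.*

1. *For every continuous $\varphi$, $\ \max_i\big|\varphi(K)_{ii}-\int\varphi\,dF\big|\to0$.*
2. *Uniformly for $\lambda$ in compact subsets of $(-\ell,\infty)$,*
$$\max_i\sum_{j\ne i}\big|[(K+\lambda I_n)^{-1}]_{ij}\big|^4=O(1/n).$$
3. *For every polynomial $\varphi$, $\ \|\varphi(K)b\|_4^4=O(1/n)$.*

*Proof:* For every unitary $U$, the matrices $ZU$ and $Z$ have the same law. Given the spectrum, $\varphi(K)_{ii}$ is thus a quadratic form in a uniform unit vector. Concentration on the sphere, the Borel–Cantelli lemma and Lemma 2 give part 1 for monomials. Uniform approximation extends it to continuous functions.

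A unitarily invariant vector $\zeta$ in dimension $n$ or $n-1$ has the direction of a standard complex Gaussian vector. The entries of the latter have fourth absolute moment $2$ and finite moments of all orders. Hence $\|\zeta\|_4^4\le3\|\zeta\|^4/n$, except with probability $O(n^{-m})$ for every $m$.

Applying this to each $K^jb$ gives part 3. For part 2, apply it to the off-diagonal part of each column of $(K+\lambda I_n)^{-1}$, with $\lambda$ on a grid of mesh $1/n$. The resolvent is eventually uniformly bounded and Lipschitz in $\lambda$, which covers the remaining values. ∎

We work on the event where Lemmas 2 and 9 hold. The rest of the argument is deterministic. To obtain uniform convergence, it suffices to consider an arbitrary sequence $\rho_N\to\rho\in[0,1)$ along any subsequence. Let $\delta=\lim\delta_N=c(\rho-\rho_0)$.

### The case $\rho>\rho_c$

Let $s=s(\rho)$ and $\Gamma=s(K+\delta_NsI_n)^{-1}$. Since $\delta_Ns\to\lambda(s)>-\ell$, the matrix $\Gamma$ is eventually positive definite and bounded. By Lemmas 2 and 9, $\max_i|\Gamma_{ii}-1|\to0$.

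We seek a solution of the form $d_i=s(1+h_i)$. The equations in (2) become $\Phi(h)=0$, where
$$\Phi_i(h)=(1+h_i)\big[(\Gamma^{-1}+\delta_N\operatorname{diag}h)^{-1}\big]_{ii}-1 .$$
We have $\|\Phi(0)\|_\infty\to0$. Put $J=I_n-\delta_N(|\Gamma_{ij}|^2)_{ij}$. Since $\|\operatorname{diag}h\|=\|h\|_\infty$, the resolvent identity gives, on an $\ell^\infty$ ball of fixed small radius,
$$\|\Phi'(h)-J\|_\infty\le o(1)+O(\|h\|_\infty). \tag{8}$$

We claim that $\|J^{-1}\|_\infty=O(1)$. First, $J\succeq\epsilon I_n$ for some fixed $\epsilon>0$. When $\delta_N\le0$, this follows from the Schur product theorem. When $\delta_N>0$, the row sums satisfy
$$\delta_N\sum_j|\Gamma_{ij}|^2\le\|\delta_N\Gamma\|\,\Gamma_{ii}=\frac{\delta_Ns}{\lambda_{\min}(K)+\delta_Ns}\,\Gamma_{ii}\le1-\epsilon .$$
Now suppose that $Jh=\zeta$. Then $\|h\|\le\sqrt n\,\|\zeta\|_\infty/\epsilon$, and part 2 of Lemma 9 gives
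$$(1-\delta_N\Gamma_{ii}^2)\,|h_i|\le|\zeta_i|+|\delta_N|\Big(\sum_{j\ne i}|\Gamma_{ij}|^4\Big)^{1/2}\|h\|=O(\|\zeta\|_\infty).$$
The coefficient on the left tends to $1-\delta>0$ uniformly in $i$. This proves the claim.

By (8), for large $N$ the map $h\mapsto h-J^{-1}\Phi(h)$ is a $\frac12$-contraction of the $\ell^\infty$ ball of radius $2\|J^{-1}\Phi(0)\|_\infty=o(1)$ into itself. Its fixed point satisfies both positivity constraints in (2). By Theorem 1, it is the solution.

Consequently,
$$\|D-sI_n\|\to0,\qquad \|G-(K+\lambda(s)I_n)^{-1}\|\to0. \tag{9}$$
Since $\|X\|$ is bounded, part 1 of the theorem follows.

### The case $\rho\le\rho_c$

Here $|\delta|\ge c(\rho_0-\rho_c)=\ell/s_c$. Put $\psi_i=|\delta_N|d_i$, $\Psi=\operatorname{diag}(\psi_i)$ and $A=K-\Psi=G^{-1}$. Then
$$G_{ii}=|\delta_N|/\psi_i,\qquad 0<\psi_i<K_{ii}=O(1).$$

Fix $\epsilon\in(0,\ell/4)$ and consider
$$\varphi(\xi)=\frac1{(\xi-\ell)_++\epsilon}+m\,(\ell+\epsilon-\xi)_+ .$$
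The integral of the first term against $F$ is at most
$$\int\frac{F(d\xi)}{\xi-\ell}=\frac1{s_c}\le\frac{|\delta|}\ell,$$
where the equality follows from Lemma 2 by monotone convergence. Since $\ell\in\operatorname{supp}F$, we can choose $m\ge0$ such that $\int\varphi\,dF=|\delta|/\ell$.

Let $Y=\varphi(K)\succ0$. By Lemma 9, $Y_{ii}=|\delta_N|/\ell+o(1)$ uniformly in $i$. Moreover, $|1/\varphi(\xi)-(\xi-\ell)|\le2\epsilon$ for $\xi\ge\ell-\epsilon$. Hence, eventually,
$$A-Y^{-1}=\ell I_n-\Psi-R,\qquad \|R\|\le2\epsilon .$$

For any two positive definite matrices $A$ and $Y$,
$$\operatorname{tr}\big[(A-Y^{-1})(A^{-1}-Y)\big]=2n-\operatorname{tr}(AY)-\operatorname{tr}\big[(AY)^{-1}\big]\le0 .$$
It follows that
$$\sum_i(\ell-\psi_i)(G_{ii}-Y_{ii})\le2\epsilon\,(\operatorname{tr}G+\operatorname{tr}Y).$$
With $\Delta=\frac1n\sum_i(\ell-\psi_i)^2/\psi_i$, this reads
$$\Delta\le2\epsilon\Big(\frac1n\sum_i\frac\ell{\psi_i}+1\Big)+o(1).$$
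We also have the identity
$$\frac1n\sum_i\frac{\ell^2}{\psi_i}=\Delta+2\ell-\frac1n\sum_i\psi_i . \tag{10}$$
Combining the last two displays gives $\Delta\le2\epsilon(\Delta/\ell+3)+o(1)$, so $\limsup\Delta\le12\epsilon$. As $\epsilon$ is arbitrary, $\Delta\to0$. Since the $\psi_i$ are bounded,
$$\frac1n\sum_i(\psi_i-\ell)^2\to0. \tag{11}$$
This is part 2. Equation (10) also gives $\frac1n\operatorname{tr}G\to|\delta|/\ell$. ∎

## Appendix C: Proofs of Theorem 4, Proposition 5 and Corollary 6

We keep the setting of Appendix B. Lemma 9 and $\frac1n\operatorname{tr}K\to c$ give $\max_i|K_{ii}-c|\to0$.

### The case $\rho>\rho_c$

By (9) and Lemma 2, $\|W\|$ is bounded, $\hat s\to s$, and
$$u^*Wu\to s\alpha_1,\qquad u^*WC_NWu\to\frac{s^2\alpha_2}v,$$
$$\tfrac1N\operatorname{tr}C_NW\to s(1-\rho),\qquad g^*Dg\to\frac{s\alpha_2}v .$$
The limits of the SINR, $\hat f$ and $\hat\sigma^2$ follow.

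Now condition on $X$ and $\tau$. The variable $u^*Wy$ is complex Gaussian, with mean $a\,u^*Wu$ and variance $\tau\,u^*WC_NWu$. Also, $\frac1Ny^*Wy\to\tau s(1-\rho)>0$ in probability. Therefore $\sqrt N\,T_N(\rho_N)$ converges in law to
$$\sqrt2\,\sigma(\rho)\,\big|a\sqrt{f(\rho)/\tau}+\zeta\big|,\qquad\zeta\sim\mathcal{CN}(0,1). \tag{12}$$
Taking $a=0$ gives the false alarm probability. Dominated convergence in $\tau$ gives the detection probability.

### The case $\rho\le\rho_c$

We must show that the SINR and $\hat f$ tend to zero.

Since $b^*(K+\lambda I_n)^{-1}b=1-u^*W_0u$, Lemma 2 shows that the spectral measure of $K-\ell I_n$ at $b$ converges weakly to a measure $\omega$ on $[0,\infty)$. For $s>s_c$, this measure satisfies
$$\int\frac{\omega(d\xi)}{\xi+\ell+\lambda(s)}=1-s\alpha_1\le1,\qquad \int\frac{\omega(d\xi)}{(\xi+\ell+\lambda(s))^2}=\frac{\alpha_2}{v}.$$
Letting $s\downarrow s_c$, we obtain
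$$\omega(\{0\})=0,\qquad\int\xi^{-2}\,\omega(d\xi)=\infty. \tag{13}$$

Let $\omega_N$ be the spectral measure of $A=K-\Psi$ at $b$. We claim that $\omega_N$ also converges to $\omega$. Put $\zeta_j=(K-\ell I_n)^jb$. By (11), the boundedness of the $\psi_i$ and part 3 of Lemma 9,
$$\|(\Psi-\ell I_n)\zeta_j\|^2\le\Big(\sum_i(\psi_i-\ell)^4\Big)^{1/2}\|\zeta_j\|_4^2\to0 .$$
Since $\|A\|$ is bounded, induction on $j$ gives $\|A^jb-\zeta_j\|\to0$. All moments of $\omega_N$ therefore converge to those of $\omega$, which proves the claim.

By (13) and lower semicontinuity,
$$\|g\|^2=\int\xi^{-2}\,\omega_N(d\xi)\to\infty .$$
For every $\epsilon>0$, the Cauchy–Schwarz inequality gives
$$b^*Gb=\int\xi^{-1}\omega_N(d\xi)\le\frac{\|b\|^2}\epsilon+\omega_N([0,\epsilon])^{1/2}\,\|g\| .$$
Since $\omega(\{0\})=0$, it follows that $b^*Gb=o(\|g\|)$. Hence
$$u^*Wu=1-b^*Gb=o(\|g\|).$$

On the other hand, $Wu=u-Xg$ and $\|Xg\|^2\ge\lambda_{\min}(K)\|g\|^2$. Thus
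$$u^*WC_NWu\ge(t_-\ell-o(1))\|g\|^2,$$
$$|\delta_N|\,g^*Dg=g^*Kg-b^*Gb\ge(\ell-o(1))\|g\|^2 .$$
Finally, $\hat s\to\ell/|\delta|>0$ by (11). Both the SINR and $\hat f$ therefore tend to $0=f(\rho)$.

Since $f$ is continuous, the two cases together prove Theorem 4 and Proposition 5.

### The data-driven parameter

We have $f^\star\ge f(\rho_0)>0$. By Proposition 5, every limit point of $\hat\rho$ maximizes $f$ on $\mathcal R_\kappa$, and so exceeds $\rho_c$. Given the secondary data, $\hat\rho$ is a deterministic sequence. Along each convergent subsequence, (12) therefore applies and $\hat\sigma(\hat\rho)\to\sigma(\rho)$. The conditional false alarm and detection probabilities thus converge almost surely to the stated values. Dominated convergence gives Corollary 6. ∎

## Appendix D: Proof of Proposition 7

Let $\chi=t/(t+s)$ and $\chi_-=t_-/(t_-+s)$. Let $\tilde{\mathbb E}$ denote expectation under the probability measure proportional to $\mu(dt)/(t+s)$. Differentiation gives
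$$\frac s2\frac{B'}B=-\frac{\tilde{\mathbb E}\chi^2-(\tilde{\mathbb E}\chi)^2}{\tilde{\mathbb E}\chi}\le0 .$$
A variable in $[\chi_-,1]$ with mean $m$ has variance at most $(1-m)(m-\chi_-)$. Maximizing the ratio over $m$ gives
$$\frac s2\frac{B'}B\ge-(1-\sqrt{\chi_-})^2 .$$

For $s_c<s\le s_0$, we have $c\int\chi\,d\nu\ge1$, so $0<v\le c\int\chi(1-\chi)\,d\nu$. Hence
$$\frac s2\frac{v'}v=\frac{c\int\chi^2(1-\chi)\,d\nu}{v}\ge\chi_- .$$
If $s_0\le3t_-$, then $\chi_-\ge1/4$, and so $\chi_-\ge(1-\sqrt{\chi_-})^2$. Thus $(vB)'\ge0$ on $(s_c,s_0]$. Since $f=0$ on $[0,\rho_c]$, the monotonicity follows.

For sharpness, take $\theta=c'^{3/2}$ in (5), where $t_-=1$ and $s_0\to c'-1$. At $w=c'$, the limit of $\frac12(\log vB)'$ is
$$\frac1{c'(c'-1)}-\frac{c'-1}{c'(1+\sqrt{c'})^2}.$$
This is negative exactly when $c'>4$. ∎

## Appendix E: Proof of Theorem 8

### Part 1

The bound on $f$ follows from $v\le1$ and Proposition 7.

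For the bound on $M$, condition on the textures. Then $M$ is an equivariant function of $Z$, and all estimates below are uniform over such functions. Normalize $M$ so that $\|M\|_F^2=N$, and put
$$m_j=\frac{\operatorname{tr}P_jM}{\operatorname{tr}P_j},\qquad j=1,2.$$
These numbers are nonnegative and bounded.

*Step 1: positivity limits the attenuation of the clutter subspace.* Write $K=Z^*Z=U\Lambda U^*$, with $U$ a measurable function of $K$. Let $e_1,\dots,e_n$ be the columns of $ZU\Lambda^{-1/2}$. Complete them uniformly at random to a unitary matrix $E=[e_1,\dots,e_N]$. Given $K$, the density of $E$ with respect to Haar measure is proportional to
$$\exp\Big(n(1-\gamma^{-1})\sum_{j\le n}\Lambda_{jj}\,e_j^*P_1e_j\Big). \tag{14}$$
The matrix $E^*Z$ is a function of $K$. By equivariance, so is $\tilde M=E^*ME\succeq0$.

Fix $j\le N$, and condition also on the $e_l$ with $l\le n$ and $l\ne j$. Their orthogonal complement contains the range of $\Pi$ and has dimension $N-n$ or $N-n+1$. On its unit sphere, the density of $e_j$ is a nondecreasing function of $e_j^*P_1e_j$, by (14).

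Hence $e_j^*P_1e_j$ stochastically dominates the same quadratic form in a uniform vector of that sphere. The latter concentrates exponentially about its mean, which is at least $\operatorname{tr}(P_1\Pi)/(N-n+1)$. A union bound gives
$$\min_{j\le N}e_j^*P_1e_j\ge\frac{\operatorname{tr}P_1\Pi}{N-n}-o_{\mathbb P}(1). \tag{15}$$

Now expand
$$\operatorname{tr}P_1M=\sum_j\tilde M_{jj}\,e_j^*P_1e_j+\sum_{j\ne l}\tilde M_{jl}\,e_l^*P_1e_j .$$
The law (14) is unchanged when the columns are multiplied by independent uniform phases. The second sum therefore has second moment at most $\|M\|_F^2=N$. In the first sum, $\tilde M_{jj}\ge0$ and $\operatorname{tr}M\le N$, so (15) yields
$$\operatorname{tr}P_1M\ge\frac{\operatorname{tr}P_1\Pi}{\operatorname{tr}\Pi}\operatorname{tr}M-o_{\mathbb P}(N). \tag{16}$$

The projectors $P_1$ and $P_2$ are linear combinations of $C_N$ and $I_N$. Lemma 2 at $\lambda=0$, together with $\operatorname{tr}\Pi=N-n$, thus gives
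$$\frac{\operatorname{tr}P_1\Pi}{k}\to\frac{s_0}{\gamma+s_0},\qquad\frac{\operatorname{tr}P_2\Pi}{N-k}\to\frac{s_0}{1+s_0}.$$
Substituting in (16), we obtain
$$m_2\le q_0m_1+o_{\mathbb P}(1),\qquad q_0=\frac{\gamma+s_0}{1+s_0}<\gamma. \tag{17}$$

*Step 2: from attenuation to SINR.* The law of $M$ is invariant under conjugation by unitary matrices that commute with $P_1$. We may therefore take $u_1$ and $u_2$ uniform on their unit spheres, independent of each other and of $M$. Then
$$u_i^*Mu_j=m_i\mathbf 1_{i=j}+o_{\mathbb P}(1),$$
since the conditional variances are $O(\|M\|_F^2/N^2)$. Consequently,
$$u^*Mu=(1-\varepsilon)m_1+\varepsilon m_2+o_{\mathbb P}(1),$$
$$u^*MC_NMu\ge\gamma|u_1^*Mu|^2+|u_2^*Mu|^2=\gamma(1-\varepsilon)m_1^2+\varepsilon m_2^2+o_{\mathbb P}(1).$$
The function
$$q\mapsto\frac{(1-\varepsilon+\varepsilon q)^2}{\gamma(1-\varepsilon)+\varepsilon q^2}$$
increases on $[0,\gamma]$ and equals $B(s_0)$ at $q_0$. By (17),
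$$(u^*Mu)^2\le B(s_0)\,u^*MC_NMu+o_{\mathbb P}(1). \tag{18}$$

It remains to show that $u^*MC_NMu\ge\|Mu\|^2$ is bounded away from zero in probability. Write $u_j=\zeta_j/\|\zeta_j\|$ with independent $\zeta_j\sim\mathcal{CN}(0,P_j/\operatorname{tr}P_j)$. Put $\zeta=\sqrt{1-\varepsilon}\,\zeta_1+\sqrt\varepsilon\,\zeta_2$. Since $\|\zeta_j\|\to1$ in probability and $\|M\zeta_j\|=O_{\mathbb P}(1)$, we have $\|Mu-M\zeta\|=o_{\mathbb P}(1)$.

Given $M$, the variable $\|M\zeta\|^2$ is a sum of independent exponential variables. Their means $a_i$ satisfy $\sum_ia_i\ge\min(\varepsilon,1-\varepsilon)$. For $\xi>0$, the exponential Markov inequality gives
$$\mathbb P\big[\|M\zeta\|^2\le\xi\mid M\big]\le e\prod_i\Big(1+\frac{a_i}\xi\Big)^{-1}\le\frac{e\,\xi}{\min(\varepsilon,1-\varepsilon)} .$$
We may thus divide (18) by $u^*MC_NMu$, which proves part 1.

### Part 2

In (5), take $\theta=3c'$ and $w=\sqrt{3c'}$. As $\gamma\to\infty$,
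$$\gamma\,v(s)B(s)\to\frac{1-\beta}3\big(1+\sqrt{3c'}\big)^2>(1-\beta)c'=c-\beta,$$
whereas
$$\gamma B(s_0)\to\frac{16c'}{c'+3}<16 .$$
Every sufficiently large $\gamma$ therefore gives the claim.

### Part 3

Let $\beta>3/4$, $\vartheta=(1-\beta)^{-1/2}-1>1$ and $\theta=\vartheta c'$. Fix a large $S$. By (5),
$$\limsup_{\gamma\to\infty}\ \sup_{s_0\le s\le S}\gamma\,vB\le(1-\beta)(1+\theta/c')^2=1 .$$
For $s\ge S$, we have $\gamma\,vB\le\gamma B(S)$. The limit of this bound as $\gamma\to\infty$ tends to $1$ as $S\to\infty$. Hence
$$\limsup_{\gamma\to\infty}\ \gamma\sup_{\rho\ge\rho_0}f(\rho)\le1 .$$
At $w=\sqrt\theta$, on the other hand,
$$\gamma\,vB\to(1-\beta)\Big(1-\frac1\vartheta\Big)\frac{(1+\sqrt\theta)^2}2\ \ge\ \frac{(c-\beta)(\vartheta-1)}2 .$$
The right side tends to infinity as $\beta\uparrow1$. ∎
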